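# Genetic algorithms: worst-case limits of cooling and reheating in large populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The genetic algorithm (GA) with a Boltzmann reduction operator converges to the optimum for every sequence of temperatures that decreases to zero. We study how fast it can converge, in the worst case over fitness functions and initial populations. We take strings of length $l$, mutation probability $1/l$, proportional selection, one-point, two-point or uniform crossover, a population of size $n\ge l^6$, and fitness values in $\{1,\dots,R\}$ with $n^{12}\le R\le e^l$. With the best non-increasing sequence, the worst-case time is $(\ln 2+o(1))\,l^l/n$ generations. One periodic sequence, independent of the function, needs at most $(C\Lambda)^l$, where $\Lambda=\max\{l/\ln n,\ln R\}$ and $C$ is a constant. Our main result is that this is close to the limit. For each $\varepsilon>0$, if $R$ exceeds a suitable power of $n$, there is a function with four values on which every sequence fixed in advance needs more than $\Lambda^{(1-\varepsilon)l}$ generations.

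*Keywords:* Genetic algorithms; Simulated annealing; Reduction operator; Convergence time; Lower bounds

## 1. Introduction

Some acquaintance with GAs and simulated annealing (SA) is taken for granted. Both are modelled by Markov chains, and their convergence theorems describe the limit of the chain. Such theorems leave open how long one has to wait, and how much of the wait a good choice of parameters can save.

Lozano et al. [10] proposed a GA in which the next population is drawn from parents and children according to a Boltzmann distribution. They proved that it converges, from every initial distribution, to the population made of copies of the optimum. The temperatures need only tend to zero and be eventually non-increasing. They asked how the speed of convergence depends on the temperatures, which is the question treated here.

Greenhalgh and Marshall [6] bounded the time for a GA to see the optimum by the time that mutation alone needs to produce it. Droste et al. [4] showed that this kind of bound, $l^l$ for mutation probability $1/l$, has the right order for the elitist $(1+1)$ algorithm. That algorithm never accepts a worse string, so their lower bound says nothing about what a temperature can achieve.

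Cerf [1] analysed GAs with vanishing perturbations by large deviations. His results concern a fixed problem as the perturbations disappear. Ours concern growing problems and allow any finite sequence of temperatures.

For SA, Hajek and Sasaki [7] showed that decreasing sequences need not be optimal. Chen et al. [2] proved lower bounds of the form $\exp(l^{\eta})$ for independent sets, valid for arbitrary and even adaptive temperatures. They show that good solutions are not visited. The difficulty in our setting is that the optimum can be visited, and can even take over the population, a great many times within the period covered by the lower bound.

Finally, Doerr [3] proved that comma selection gives essentially no advantage over elitism on jump functions, and Esser and Kraut [5] studied the crossing of fitness valleys in periodically changing environments. Neither work optimises over sequences of temperatures.

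In this paper we bound the worst-case convergence time for mutation probability $1/l$, population size $n\ge l^6$ and integer fitness range $n^{12}\le R\le e^l$. Cooling turns out to gain asymptotically nothing over strong elitism. Periodic reheating reduces the time to $(C\Lambda)^l$, because a population remembers its best string through about $\ln n$ hot generations. When $R\ge n^{K(\varepsilon)}$, no sequence achieves $\Lambda^{(1-\varepsilon)l}$, even one designed for the function at hand.

For such $n$ and $R$ of polynomial size, this separates finding from converging. A constant temperature generates the optimum of every function in $l^{o(l)}$ expected generations, yet convergence may need $l^{(1-\varepsilon-o(1))l}$.

The proof borrows the ideas of counting family trees from Witt [11] and of comparison with a subcritical branching process from Lehre [9]. Its main step is a comparison of two rates: any temperatures that help the population to reach the optimum help it exponentially more to leave.

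Section 2 recalls the algorithm and Section 3 defines the convergence times. Section 4 states and proves the bounds, and Section 5 draws conclusions.

## 2. GA with Boltzmann reduction

A population $Z_k$ is a list of $n$ strings of $\{0,1\}^l$, with $n$ even. Generation $k=0,1,\dots$ uses a temperature $c_k>0$ and is shown in Fig. 1.

```
repeat n/2 times (one "mating")
    draw two parents independently from Z_k,
        with probabilities proportional to F
    cross them to obtain two complementary children
    flip each bit of each child independently with probability p
let E_k consist of Z_k and the n children
form Z_{k+1} by n independent draws from E_k,
    with probabilities proportional to exp(F/c_k)
```

*Fig. 1. One generation.*

The crossover is uniform, one-point or two-point. In the last two cases, one cut or two distinct cuts are chosen uniformly among the $l-1$ gaps. Our results hold for each of the three.

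The last step is the multinomial reduction for which convergence is proved in [10, Sections 3 and 4]. That paper also displays a rejection loop that caps the weights at the mean fitness. The loop samples a different distribution and is not considered here.

## 3. Formalisation

Throughout, $l\to\infty$ and

$$p=1/l,\qquad n\ge l^6,\qquad n^{12}\le R\le e^l. \tag{1}$$

Let $\mathcal F_R$ be the set of functions $F:\{0,1\}^l\to\{1,\dots,R\}$ with a unique maximum $x^*$. Write $\mathbf 1$ for the population of $n$ copies of $x^*$.

The *convergence time* $T(F)$ is the least $N$ for which some deterministic sequence $\{c_k\}$ gives $P(Z_N=\mathbf 1)\ge 1/2$ from every initial population. The sequence may depend on $F$ and $N$. The hypotheses of [10] restrict only the tail of the sequence, so they permit every choice of $c_0,\dots,c_{N-1}$. The *cooling time* $T^\downarrow(F)$ is defined in the same way with non-increasing sequences. Put

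$$\Lambda=\max\{l/\ln n,\ \ln R\},\qquad\text{so that }\sqrt l\le\Lambda\le l.$$

A quantity is *negligible* if it is $e^{-\Omega(l^2)}$. It stays negligible when multiplied by $l^{O(l)}$. We write $\eta$ for negligible terms, not always the same. All estimates are uniform in the temperatures and in $n,R$ satisfying (1).

A bit that undergoes $t$ rounds of mutation ends up changed with probability

$$q_t=\tfrac12\left(1-(1-2p)^t\right),\qquad tp(1-tp)\le q_t\le\tfrac12. \tag{2}$$

It therefore takes either prescribed value with probability between $q_t$ and $1-q_t$.

## 4. Convergence time

**Theorem 1.** *Under (1), $\max_{F\in\mathcal F_R}T^\downarrow(F)=(\ln2+o(1))\,l^l/n$.*

**Theorem 2.** *There is an absolute constant $C$ such that, under (1), $T(F)\le(C\Lambda)^l$ for every $F\in\mathcal F_R$. The bound is achieved by a periodic sequence depending only on $l,n,R$. Moreover, at constant temperature $2R$, the expected time until $x^*$ is first generated is at most $(C\ln R)^l$.*

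**Theorem 3.** *Fix $0<\varepsilon<1/2$, and assume (1) and $R\ge n^{600/\varepsilon}$. There is a function $F\in\mathcal F_R$ with four values such that, starting from $n$ copies of $0^l$,*

$$\sup_{\{c_k\}}\ \max_{N\le\Lambda^{(1-\varepsilon)l}}P(Z_N=\mathbf 1)=o(1).$$

*In particular, $T(F)>\Lambda^{(1-\varepsilon)l}$ for large $l$.*

The upper bounds are proved in Section 4.1. Section 4.2 introduces the hard function, and Section 4.3 shows how its optimum is forgotten. We then estimate the flow towards the optimum (Section 4.4) and away from it (Section 4.5). Section 4.6 compares the two.

### 4.1. Upper bounds

At temperature $1/n$, if $x^*\in E_k$ then $Z_{k+1}=\mathbf 1$, except with the negligible probability $2n^2e^{-n}$. Given the results of crossover, the children equal $x^*$ independently, each with probability at least $p^l$. At this constant temperature and for $N\le l^l$, we thus have

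$$P(Z_N\ne\mathbf 1)\le(1-l^{-l})^{nN}+\eta.$$

This gives the upper bound of Theorem 1, by the argument of [4, 6].

For Theorem 2, say that a *line* occurs in $t$ consecutive generations if:

- in each of them, both parents of the first mating are the first member of the population;
- in each but the last, the first draw of the reduction is the first child.

The last child of a line is its initial string mutated $t$ times. Whatever the past, a given member is drawn as a parent with probability at least $1/(nR)$. At temperature $2R$ it is drawn in the reduction with probability at least $1/(4n)$.

Suppose that $t\le 2l/\ln R$ and that the first $t-1$ temperatures equal $2R$. From any population, a line ending in $x^*$ then has probability at least

$$(4n^3R^2)^{-t}q_t^{\,l}\ \ge\ R^{-3t}\left(\frac t{2l}\right)^l\ \ge\ e^{-6l}\left(\frac t{2l}\right)^l. \tag{3}$$

Taking $t=\lceil l/\ln R\rceil$ proves the last assertion of Theorem 2.

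Now take $t=\lceil l/(5\Lambda)\rceil$. Repeat a period of $t-1$ generations at temperature $2R$ followed by one at temperature $1/n$. By (3), the last extended population of each period contains $x^*$ with conditional probability at least $\sigma=(10e^6\Lambda)^{-l}$. When it does, the period ends in $\mathbf 1$ except with negligible probability.

It remains to check that later periods preserve $\mathbf 1$. At temperature $2R$, a population with $a$ copies of $x^*$ is followed by one with at least $a/8$ copies, except with probability $e^{-a/32}$ (Appendix). Since $8^{t-1}\le\sqrt n$ and $\sqrt n\ge l^3$, a period that starts in $\mathbf 1$ ends in $\mathbf 1$ except with negligible probability. After $\lceil1/\sigma\rceil$ periods the failure probability is at most $e^{-1}+\eta$. This proves Theorem 2. ∎

### 4.2. The hard function

Let $0\le m\le l/4$ and $d=l-m$. Write a string as $(u,v)$, where $u$ consists of its first $d$ bits. Put $A=\{u=0^d\}$, $B=\{u=1^d\}$ and $x^*=1^l$, and let the *valley* $V$ consist of all strings outside $A\cup B$. Define

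$$F_m(x)=\begin{cases}R& x=x^*,\\ R-1&x\in A,\\ R-1-n^3&x\in B\setminus\{x^*\},\\ 1&x\in V.\end{cases}$$

The *true process* is the algorithm run on $F_m$. In the *blind process*, the fitness of $x^*$ is lowered to $R-1-n^3$, so that fitness depends only on $u$.

Normalise the reduction weights so that $A$ has weight 1. Then $V$ has the smallest weight, $\theta_k=e^{-(R-2)/c_k}$. Call generation $k$ *hot* if $c_k\ge n^5$ and *cold* if $c_k<n^2$. A *breach* is a cold generation of the true process with $x^*\in E_k$. With $D=l^2$ and $\delta=1/D$, we have:

- in a hot generation, all weights on $B$ are $1+O(n^{-2})$;
- in any other generation, $\theta_k\le e^{-n}$;
- in a cold generation, strings of fitness below $R-1$ have weight at most $e^{-n}$;
- except at a breach, all members of $E_k$ have weight at most $1+\delta$.

**Typical proportions.** Put $\kappa=(1-p)^d\in[0.36,0.48]$. Let $h$ be the expected number of children in $B$ from a mating of $A$ with $B$. By symmetry it is also the expected number in $A$. Crossover leaves the block $u$ whole with probability at most $1/4+o(1)$. Otherwise each child needs a prescribed bit flip to enter $B$. Hence $h\le\kappa/3$.

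Define deterministic sequences by $y_0=1$ and

$$f_k(z)=\frac{z}{z+\theta_k(2-z)},\qquad y_{k+1}=f_k(y_k+\kappa),$$

$$W_k=\frac{y_k+\kappa}{y_{k+1}},\qquad \lambda_k=\frac{1+h/y_k}{W_k}.$$

Here $y_k\in[\kappa,1]$ will be the proportion of $A$ in a population settled there, and $\lambda_k$ the growth factor of a rare invader of equal weight. Since $\lambda_i=\frac{y_{i+1}}{y_i}\cdot\frac{y_i+h}{y_i+\kappa}$,

$$\prod_{r\le i<k}\lambda_i\le3\,(5/6)^{k-r}. \tag{4}$$

The function $f_k$ is increasing, and $f_k'(z)\le 1/(2z(2-z))\le2/3$ on $[1/2,3/2]$.

We *kill* the process as soon as either of the following happens:

- the number of children in $A$, or in $B$, differs by more than $\delta n$ from its expectation given $Z_k$;
- the number of members of $Z_{k+1}$ in $A$, or in $B$, differs by more than $\delta n$ from its expectation given $E_k$.

By Hoeffding's inequality, this has probability at most $8e^{-\delta^2n}\le8e^{-l^2}$ per generation. Killing is therefore negligible on our time scales. From now on, events include survival up to the time concerned, and counts are zero after killing.

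Let $a_k,b_k$ be the proportions of $Z_k$ in $A,B$, and put $s_k=a_k+b_k$. Call $Z_k$

- *normal* if $1/20\le s_k\le y_k+C_1\delta$;
- *trapped* if it is normal, $b_k\le C_2\delta a_k$ and $a_k\ge y_k-C_3\delta$.

A population contained in $A$ is trapped at time 0, and also just after a cold generation.

**Lemma 4.** *For suitable absolute constants $C_1,C_2,C_3\ge1$, the following hold in both processes, unless they are killed.*

(a) *If $Z_k$ is normal, so is $Z_{k+1}$. If also $k$ is not a breach, the total weight of $E_k$ is at most $(1+O(\delta))nW_k$.*

(b) *If $Z_k$ is trapped and $k$ is not a breach, then $Z_{k+1}$ is trapped and the total weight of $E_k$ is at least $(1-O(\delta))nW_k$.*

**Proof.** Let $\xi_A,\xi_B,\xi_V$ be the probabilities that a parent is drawn from $A,B,V$. In a normal population, a given member of $V$ is drawn with probability at most $21/(nR)$. A given member of $A\cup B$ is drawn with probability $(1+O(\delta))/(ns_k)$. The expected proportion of children in $A$ is

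$$\kappa\xi_A^2+h\xi_A\xi_B+e_A,\qquad 0\le e_A\le2\xi_V+p^d, \tag{5}$$

and symmetrically for $B$. Let $nz_A,nz_B$ count the members of $E_k$ in $A,B$, and put $z=z_A+z_B$.

(a) By (5),

$$s_k+1/6\le z\le s_k+\kappa+O(\delta). \tag{6}$$

This gives the bound on the total weight. It also gives $s_{k+1}\ge z/2-2\delta\ge1/20$. In a hot generation,

$$s_{k+1}\le f_k(z)+O(\delta)\le y_{k+1}+\tfrac23C_1\delta+O(\delta),$$

which suffices for large $C_1$. In any other generation $y_{k+1}\ge1-\delta$, and the upper bound on $s_{k+1}$ is automatic.

(b) Now (5) gives

$$z_B\le\frac{b_k}{a_k}(a_k+h)+O(\delta),\qquad z_A\ge a_k+\kappa-O(C_2\delta).$$

The total weight is at least $n(z_A+\theta_k(2-z_A))$, which gives the stated bound. Weights on $B$ are at most $1+\delta$, and $(a_k+h)/(a_k+\kappa)\le5/6$. Hence

$$\frac{b_{k+1}}{a_{k+1}}\le0.9\,\frac{b_k}{a_k}+O(\delta),$$

$$a_{k+1}\ge f_k(z_A)-O(C_2\delta)\ge y_{k+1}-\tfrac23C_3\delta-O(C_2\delta).$$

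For large $l$, the implied constants in these two inequalities do not depend on $C_2,C_3$. Choose $C_2$ large, and then $C_3$. ∎

### 4.3. Loss of the optimum

The *skeleton* of the blind process consists of all its random choices except the mutations of the bits of $v$. It is independent of those mutations, and it determines all $u$-parts and the killing.

It also determines the ancestry of each bit. The *age* of a bit, counted from time $r$, is the number of rounds of mutation on its ancestral path since $Z_r$. Surviving a reduction does not increase the age.

**Lemma 5.** *Run the blind process from $Z_r$. Suppose that $Z_r$ is trapped, or that it is normal and generations $r,\dots,r+t-1$ are hot. Outside a set of skeletons of probability at most $20nl\,e^{-t/20}$, each member of each $E_i$ with $i\ge r+t$ equals $x^*$ with probability at most $(1-q_{\lceil t/60\rceil})^m$, given the skeleton.*

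**Proof.** Fix a position of $v$. For a list of strings, let $\Psi$ be the sum of $e^{-3\cdot\mathrm{age}}$ over their bits in that position. Each parent of a mating passes its bit to exactly one child. The conditional expectation of $\Psi(E_k)$ is therefore at most

$$(1+o(1))(1+e^{-3}/s_k)\,\Psi(Z_k).$$

Let $w$ be the total weight of $E_k$. Each member has at most $n/w$ expected copies in $Z_{k+1}$. Under either hypothesis, at least $n(s_k+1/6)$ members lie in $A\cup B$ and have weight $1-o(1)$. In the hot case this is (6), and in the trapped case the members of $A$ suffice. Thus $s_{k+1}\ge(1-o(1))n(s_k+1/6)/w$.

It follows that each generation multiplies the expectation of $\Psi(Z_k)/s_k$ by at most

$$(1+o(1))\max_{0\le s\le1}\frac{s+e^{-3}}{s+1/6}\le e^{-1/10}.$$

So $\mathbb E\,\Psi(Z_{r+t})\le20ne^{-t/10}$. By Markov's inequality and a union bound over positions, all bits of $v$ in $Z_{r+t}$ have age at least $t/60$, outside a set of the stated probability. The same is then true of all their descendants.

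Given the skeleton, different positions mutate independently, so (2) finishes the proof. ∎

### 4.4. The flow towards the optimum

Put $\nu=2$ for uniform crossover and $\nu=1$ otherwise. Define

$$\pi(j,t)=\left(\frac{n^6}{R^\nu}\right)^t(tp)^d\prod_{j-t<i<j}\theta_i,\qquad \alpha_k=\max_{j,t}\ \pi(j,t)\prod_{j<i<k}\lambda_i. \tag{7}$$

The maximum is over $t\ge1$ and $j\le k$ with $j-t+1\ge\max\{0,k-D\}$. The expression describes a crossing of the valley in $t$ births, completed in generation $j$, followed by survival until generation $k$. Both flows will be measured against the deterministic numbers $\alpha_k$.

Maximising over real $t$ gives $R^{-t/2}(tp)^d\le(\ln R)^{-d}$. By (1) and (4), for large $l$,

$$R^7\alpha_k\le3e^{7l}(\ln R)^{-d}\le e^{-l}. \tag{8}$$

We also need *hybrid* processes. A hybrid is blind until some $E_i$ has been formed. The $v$-parts of $E_i$ are then overwritten as a function of its $u$-parts, and the process continues as the true one. Lemma 4 applies to hybrids, since its proof uses only the $u$-parts and the bounds on fitness and weights.

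**Lemma 6.** *Let $Z_r$ be trapped. Suppose that $k=r+D$, or that $r\le k\le r+D$ and $Z_r\subset A$. In the true process or a hybrid, the probability that there is no breach in $[r,k)$ and $E_k$ meets $B$ is at most $R^7\alpha_k+\eta$.*

**Proof.** Kill the process also at any breach before $k$. All the populations concerned are then trapped.

*Survival after a crossing.* Mark the members of $Z_r$ outside $A$. Copies inherit marks. A child is marked if it lies in $B$, or if it lies in $V$ and has a marked parent. A *founder* is a child in $B$ with no marked parent. Let $\varphi_j$ be the expected number of founders born in generation $j$. For a list of strings put

$$\Phi=\#\{\text{members in }B\}+\delta\cdot\#\{\text{marked members in }V\}.$$

Matings with a parent in $B$ produce, in expectation, at most $n\xi_B(h+O(\delta))$ children in $B$ and at most $2n\xi_B$ in $V$. Each marked member of $V$ has at most $42/R\le\delta^2$ expected children. Together with Lemma 4(b), this gives

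$$\mathbb E\Phi(E_i)\le\left(1+\frac h{y_i}+O(\delta)\right)\mathbb E\Phi(Z_i)+\varphi_i,\qquad \mathbb E\Phi(Z_{i+1})\le\frac{1+O(\delta)}{W_i}\,\mathbb E\Phi(E_i).$$

We have $(1+O(\delta))^D=O(1)$. The contribution of $\Phi(Z_r)$ is zero if $Z_r\subset A$, and negligible by (4) if $k=r+D$. Hence the required probability is at most

$$O(1)\sum_{j=r}^k\varphi_j\prod_{j<i<k}\lambda_i+\eta. \tag{9}$$

*The ancestry of a founder.* Each parent of a founder lies in $A$ or is an unmarked member of $V$. An unmarked member of $V$ is a copy of a child born since time $r$, whose parents have the same property. Trace these parents back until $A$ is reached.

The resulting *diagram* records, for both parent slots of every mating encountered, either the symbol $A$ or the generation and index at which the valley parent was born. A diagram with $\mu$ valley slots has at most $\mu+1$ matings. Listing its slots in breadth-first order shows that, for a given child, there are at most $4^{\mu+1}(nD)^\mu$ such diagrams.

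We assign to each diagram an integer $t\ge1$ with three properties:

1. It contains a chain of at least $t$ successive births.
2. $\mu\ge\nu(t-3)$.
3. Trace each bit of $u$ back through the diagram, using random crossovers and mutations. The probability that all $d$ bits are flipped somewhere on their paths is at most $(tp)^d$.

If $\nu=1$, let $t$ be the number of births in the longest chain. The first two properties are immediate, and the third follows by conditioning on the crossovers.

If $\nu=2$, give each $A$-slot the value 0, and each child the value 1 plus the mean of the values of its two parents. Let $g$ be the value of the founder, and put $t=\lceil g\rceil$. Under uniform crossover the positions follow independent paths, each with $g$ expected births. This proves properties 1 and 3.

For property 2, walk back from the founder, always to the parent of larger value. The walk ends at value 1. At a child of value $g'\ge2$, a mating with one valley slot leads to the value $2(g'-1)\ge g'$. A mating with two valley slots lowers the value by at most 1. So at least $g-2$ matings have two valley slots, and $\mu\ge2(t-3)$.

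*The probability of a diagram.* For a given diagram to produce a founder in generation $j$, three things are necessary:

- The crossovers and mutations must satisfy the event in property 3.
- Each valley slot must be filled from $V$. This has conditional probability at most $21/R$ per slot.
- By property 1, $Z_{i+1}$ must meet $V$ for each $j-t<i<j$. The total weight is at least $n/2$, so this has conditional probability at most $4n\theta_i$.

The last two bounds hold given the past, even if all crossover choices and mutations are revealed in advance. The three bounds may therefore be multiplied. Summing over children and diagrams, and using $84D\le n$, we obtain

$$\varphi_j\le8n\sum_{t=1}^{j-r+1}\left(\frac{n^2}R\right)^{\nu(t-3)}(tp)^d\prod_{j-t<i<j}(4n\theta_i)\le8nR^6\sum_{t=1}^{j-r+1}\pi(j,t).$$

Thus (9) is at most $O(nD^2R^6)\alpha_k+\eta\le R^7\alpha_k+\eta$. ∎

**Proof of the lower bound in Theorem 1.** Take $m=0$, so that $A=\{0^l\}$ and $B=\{x^*\}$. Start in $A$, with a non-increasing sequence, and let $N\le l^l$.

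The population stays trapped up to the first cold generation $k_0$, so we may assume $k_0<N$. Lemma 6 with $r=\max\{0,k_0-D\}$ and (8) show that $x^*\notin E_{k_0}$ with probability $1-o(1)$. In that case $Z_{k_0+1}\subset A$, except with negligible probability.

All later generations are cold. Up to a negligible event, the population remains in $A$ until some child has all its $l$ bits flipped. Therefore

$$P(Z_N\ne\mathbf 1)\ge(1-l^{-l})^{nN}-o(1),$$

which matches the upper bound. ∎

When $m$ is large, reaching $B$ is not enough for a breach, because the string must also have $v=1^m$.

**Lemma 7.** *If $Z_{k-3D}$ is trapped, the probability that the next breach occurs in generation $k$ is at most $R^8\,2^{-m}\alpha_k+\eta$.*

**Proof.** First consider runs with $x^*\in E_i$ for some $i\in[k-2D,k-D)$. By Lemma 6 and (8), the probability that this happens with no earlier breach is at most $2^{-l}$. If there is no breach before $k-D$, then $Z_{k-D}$ is trapped, and Lemma 6 applies again. These runs contribute at most $2^{-l}R^7\alpha_k+\eta$.

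For the other runs, start a blind process from the trapped population $Z_{k-2D}$. Couple it to agree with the true process up to the first $E_i$ containing $x^*$, where now $k-D\le i\le k$.

Let $U_i$ be the list of $u$-parts of $E_i$. Define $G_i(U)$ as the largest probability, over all $E_i$ with $u$-parts $U$, that the true process continued from $E_i$ has no breach in $[i,k)$ and that $E_k$ meets $B$. The contribution of these runs is at most

$$\sum_{i=k-D}^k\mathbb E_{\rm blind}\left[1_{\{x^*\in E_i\}}\,G_i(U_i)\right].$$

The skeleton determines $G_i(U_i)$. By Lemma 5 with $t=D$, outside a negligible set of skeletons, the conditional probability of $x^*\in E_i$ is at most $4n2^{-m}$.

Finally, $\mathbb E_{\rm blind}\,G_i(U_i)$ is the probability of the event in Lemma 6 for the hybrid that writes the maximising $v$-parts into $E_i$. The sum is therefore at most $4n(D+1)2^{-m}R^7\alpha_k+\eta$. Adding the two contributions proves the lemma. ∎

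### 4.5. The flow away from the optimum

Assume from now on the hypotheses of Theorem 3, and set

$$m=\lfloor\varepsilon l/2\rfloor,\qquad\gamma=\varepsilon/60,\qquad\tau=\lceil1000\,\varepsilon^{-1}\ln n\rceil,\qquad t_0=\tau/\gamma.$$

Thus $m\ge\varepsilon l/3$ for large $l$, and $R^\gamma\ge n^{10}$. Call a generation $k\ge3D$ *active* if it is cold and $\alpha_k>3(t_0p)^d$.

**Lemma 8.** *Suppose that $\ln R\le l/\ln n$ and that $k$ is active. From every normal $Z_{k-D}$, the true process satisfies*

$$P(Z_{k+1}\subset A)\ge2^{-m/2}\alpha_k.$$

**Proof.** Let $(j,t)$ attain the maximum in (7), and put $r=j-t+1$.

By (4), $\pi(j,t)>(t_0p)^d$. This forces $t>t_0$. It also forces $\prod_{r\le i<j}\theta_i\ge l^{-l}>e^{-n}$, so generations $r,\dots,j-1$ are hot. Moreover, $\pi(j,t)\ge\pi(j,t-1)$ implies $\sqrt R\le e^{d/(t-1)}$, so $t=o(l)$.

By Lemma 4, $Z_r$ is normal. Run the blind process from it, in three stages.

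*Forgetting.* Apply Lemma 5 to the $\tau$ hot generations starting at $r$. Its exceptional set depends only on these generations and has probability $o(1)$. Outside that set, given the whole skeleton, each later string equals $x^*$ with probability at most

$$\exp\left(-\frac{\tau m}{120\,l}\right)\le n^{-2}. \tag{10}$$

*Crossing.* Put $t'=\lfloor(1-\gamma)t\rfloor$. Since $t-t'\ge\tau$, generations $j-t'+1,\dots,j$ come after the first stage. We ask for a line in these generations whose last child lies in $A$ and is drawn into $Z_{j+1}$.

If $\nu=1$, we modify the line by prescribing only the first parent and asking that crossover pass its whole block $u$ to the child. The latter has probability at least $l^{-2}$. For either value of $\nu$, each mating is then as required with probability at least $n^{-2}R^{-\nu}$.

All blind weights are at most 1. Each required reduction draw therefore has probability at least $\theta_i/(2n)$, and the last has probability at least $1/(2n)$. By (2), $q_{t'}\ge(1-2\gamma)tp$. Using $R^{t-t'}\ge n^{10t}$, this stage succeeds with conditional probability at least

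$$(2n^3R^\nu)^{-t'}q_{t'}^{\,d}\prod_{r\le i<j}\theta_i-\eta\ \ge\ (1-2\gamma)^d\pi(j,t)-\eta\ \ge\ 2^{-m/4}\pi(j,t)-\eta.$$

*Surviving.* If $j=k$, then $E_k$ already meets $A$. Otherwise, by (5), the expected number of children in $A$ is at least $nh\xi_A(1-\xi_V)$ in each generation. Normality and Lemma 4(a) give

$$\mathbb E[na_{i+1}\mid Z_i]\ge(1-O(\delta))\lambda_i\,na_i-\eta.$$

Start from $na_{j+1}\ge1$, and use (4) to sum the errors. Since $na_k\le n$, the population $Z_k$ meets $A$ with conditional probability at least

$$\Omega(1/n)\prod_{j<i<k}\lambda_i-\eta.$$

Generation $k$ is cold. So if $E_k$ meets $A$, the blind process has $Z_{k+1}\subset A$ except with negligible probability.

The three stages depend only on the skeleton, and together they have probability at least $\Omega(1/n)2^{-m/4}\alpha_k-\eta$. Given such a skeleton, (10) shows that $x^*$ is absent from all of $E_{r+\tau},\dots,E_k$ with probability at least $1-2(D+1)/n=1-o(1)$.

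It remains to transfer these runs to the true process. We may ignore killing, at negligible cost. In the first $\tau$ generations, which are hot, the probabilities of each of the $2n\tau$ draws differ between the two processes by a factor $1+O(n^{-2})$. The product of these factors is $1+o(1)$. Afterwards $x^*$ is absent, and the probabilities are identical.

Finally, $\alpha_k\ge l^{-l}$ and $n\le R=e^{o(l)}$, so the resulting bound exceeds $2^{-m/2}\alpha_k$. ∎

### 4.6. Comparison of the two flows

We now prove Theorem 3 for $F=F_m$. Let $N\le\Lambda^{(1-\varepsilon)l}$, and note that $N\Lambda^{-d}\le\Lambda^{-\varepsilon l/2}$.

Suppose first that $\Lambda=\ln R$. The population is trapped until the first breach, and $\mathbf 1$ is not trapped. By Lemma 6 and (8),

$$P(Z_N=\mathbf 1)\le3Ne^{7l}\Lambda^{-d}+\eta=o(1).$$

Suppose now that $\Lambda=l/\ln n$, so that $R=e^{o(l)}$. Call a time $r$ *safe* if $Z_r$ is trapped and there is no breach in $[r,r+3D)$. By Lemma 6 and (8), a time at which the population is trapped and contained in $A$ is safe with conditional probability $1-o(1)$. This has two consequences:

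- Time 0 is safe with probability $1-o(1)$.
- If $k$ is active, then by Lemma 8 time $k+1$ is safe with probability at least $\sigma_k=2^{-m/2-1}\alpha_k$, given any surviving history up to time $k-D$. Whether it is safe is known after generation $k+3D$.

Consider a run that survives to time $N+3D$, in which time 0 is safe and $Z_N=\mathbf 1$. Take its last safe time not exceeding $N$. A breach must follow before time $N$, and we let $k$ be the first one. The run then belongs to the following event:

> $\mathcal E_k$: the population $Z_{k-3D}$ is trapped, the next breach occurs in generation $k$, and no time in $(k,N]$ is safe.

It suffices to show that $\sum_kP(\mathcal E_k)=o(1)$, the sum being over cold $k\in[3D,N)$.

By Lemma 7, the generations that are not active contribute at most

$$3NR^8\,2^{-m}(t_0p)^d+\eta=o(1),$$

because $t_0p=O(\varepsilon^{-2})/\Lambda$ and $\Lambda\ge\sqrt l$.

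Divide the active generations below $N$ into residue classes modulo $5D$, and let $k_1<\dots<k_J$ be one class. The intervals $[k_i-D,k_i+3D]$ are disjoint. For $\mathcal E_{k_i}$ to occur, none of the later times $k_{i'}+1$ may be safe. Lemma 7 and successive conditioning give

$$P(\mathcal E_{k_i})\le2R^8\,2^{-m/2}\;\sigma_{k_i}\prod_{i'>i}(1-\sigma_{k_{i'}})+\eta.$$

The sum of the products telescopes:

$$\sum_{i=1}^J\sigma_{k_i}\prod_{i'>i}(1-\sigma_{k_{i'}})=1-\prod_{i=1}^J(1-\sigma_{k_i})\le1.$$

However many active generations there are, their total contribution is therefore at most $10DR^8\,2^{-m/2}+\eta=o(1)$. This proves Theorem 3. ∎

## 5. Conclusions

In the range (1), the freedom to choose the temperatures has a limited effect on the worst-case speed of convergence. Cooling is asymptotically no faster than waiting for one mutation to flip every bit. Reheating replaces the base $l$ by at most a constant times $\max\{l/\ln n,\ln R\}$. For $R\ge n^{600/\varepsilon}$, no sequence improves the exponent of that bound by more than a fraction $\varepsilon$. Since $\Lambda\ge\sqrt l$, the algorithm then remains far slower than exhaustive search.

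Our lower bounds use a worst-case initial population and temperatures fixed before the run. They also use proportional selection over a fitness range that is at least a fixed power of $n$. Random initial populations, smaller populations and narrower ranges are not covered. It would be of particular interest to know whether Theorem 3 remains true when parents are selected uniformly.

## Appendix

We use the following classical inequalities, which follow from the bounds in [8].

**Theorem 9.** *Let $X$ be a sum of $M$ independent random variables with values in $[0,b]$.*

(a) *For $x>0$, $P(|X-\mathbb EX|\ge x)\le2\exp(-2x^2/(Mb^2))$.*

(b) *If $b=1$, then $P(X\le\mathbb EX/2)\le\exp(-\mathbb EX/8)$.*

## References

[1] R. Cerf, Asymptotic convergence of genetic algorithms, Adv. Appl. Probab. 30 (1998) 521–550.

[2] Z. Chen, D. Mikulincer, D. Reichman, A.S. Wein, Time lower bounds for the Metropolis process and simulated annealing, arXiv:2312.13554, 2023.

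[3] B. Doerr, Does comma selection help to cope with local optima?, Algorithmica 84 (2022) 1659–1693.

[4] S. Droste, T. Jansen, I. Wegener, On the analysis of the (1+1) evolutionary algorithm, Theoret. Comput. Sci. 276 (2002) 51–81.

[5] M. Esser, A. Kraut, Crossing a fitness valley in a changing environment: with and without pit stop, arXiv:2503.19766, 2025.

[6] D. Greenhalgh, S. Marshall, Convergence criteria for genetic algorithms, SIAM J. Comput. 30 (2000) 269–282.

[7] B. Hajek, G. Sasaki, Simulated annealing – to cool or not, Systems Control Lett. 12 (1989) 443–447.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[9] P.K. Lehre, Negative drift in populations, in: Parallel Problem Solving from Nature XI, Springer, Berlin, 2010, pp. 244–253.

[10] J.A. Lozano, P. Larrañaga, M. Graña, F.X. Albizuri, Genetic algorithms: bridging the convergence gap, Theoret. Comput. Sci. 229 (1999) 11–22.

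[11] C. Witt, Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions, Evol. Comput. 14 (2006) 65–86.
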